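\documentclass[letterpaper,11pt]{article}
\usepackage{geometry,amsmath,amsthm,amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Wis}{\mathcal{W}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tg}{\widetilde g}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}

\title{Beating $\sqrt{\kappa}$ Takes Nearly Quadratic Memory:\\ The Linear Least-Squares Problem with Inexact Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies a server that solves a $d$-dimensional linear least-squares problem of condition number $\kappa$ from gradients computed by agents. Each gradient arrives with an adversarial error of relative size at most $u$. Iterative pre-conditioning counters a large $\kappa$ by maintaining a $d\times d$ matrix at the server. We ask whether anything much smaller can do the same job.

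We prove that nothing can. Let $\kappa\ge d^2$ be polynomial in $d$, and let $u>0$ be fixed or decay as $d^{-o(1)}$. Every randomized method that halves the optimality gap needs either $d^{2-o(1)}$ bits of memory or $\kappa^{1/2-o(1)}$ gradients. Both alternatives are nearly attained. For $u\le1/4$, an iteratively pre-conditioned method reaches accuracy $\epsilon$ with $\widetilde O(d^2)$ bits and $O(d\log(\kappa/\epsilon))$ gradients. For $u\le1/300$, a momentum method does so with $\widetilde O(d)$ bits and $\widetilde O(\kappa^{1/2+48u})$ gradients. For a large enough polynomial $\kappa$, a separation by any prescribed power of $d$ persists under independent Gaussian errors of polynomially small relative size.
\end{abstract}

\section{Introduction}

We consider the linear least-squares problem in a \emph{server-agent} network. Each agent $i\in\{1,\dots,m\}$ holds a data matrix $A^i$ with $d$ columns and an observation vector $B^i$. The server has no data, and wishes to minimize
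\begin{equation}\label{eq:ls}
F(x)=\sum_{i=1}^m\tfrac12\norm{A^ix-B^i}^2=\tfrac12\norm{Ax-B}^2 ,
\end{equation}
where $A$ and $B$ stack the local data. Let $H=A^TA$ and $b=A^TB$, so that the gradient is $g(x)=Hx-b$. An \emph{instance} is a problem with the normalization
\begin{equation}\label{eq:class}
\kappa^{-1}I\preceq H\preceq I,\qquad \norm{b}=1 .
\end{equation}
A point $x$ has \emph{accuracy} $\epsilon\in(0,1/2]$ if $F(x)-F^*\le\epsilon\,(F(0)-F^*)$, where $F^*=\min F$.

In one \emph{query}, the server broadcasts a point $x$ and receives the aggregate gradient with limited precision. Specifically, it receives a vector $\tg$ such that
\begin{equation}\label{eq:noise}
\norm{\tg-g(x)}\le u\,\norm{g(x)} .
\end{equation}
This is Polyak's model of relative error~\cite{polyak}. It covers gradients that are rounded to a fixed number of significant digits or passed through a contractive compressor.

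\subsection{Background: Iterative Pre-Conditioning}

With exact gradients, gradient descent needs $O(\kappa\log(1/\epsilon))$ queries, and its accelerated version needs $O(\sqrt\kappa\log(1/\epsilon))$~\cite{nesterov}. Both store a few vectors. To reduce the effect of $\kappa$, Chakrabarti, Gupta and Chopra~\cite{cgc} let the server multiply the gradient by a $d\times d$ matrix $K(t)$, which is itself driven towards $H^{-1}$. They prove superlinear convergence and study the method under bounded additive noise. They also argue that the earlier methods are fundamentally limited by the condition number.

Their comparison concerns particular algorithms. It leaves open whether the $d\times d$ matrix is needed. A sparse, low-rank or sketched pre-conditioner might achieve the same effect, as might a method of an entirely different form. Indeed, in exact arithmetic the conjugate gradient method stores a few vectors and terminates after $d$ queries, whatever the value of $\kappa$. We answer the question under~\eqref{eq:noise}, with memory counted in bits.

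\subsection{Related Work}

Without a memory constraint, lower bounds of order $\sqrt\kappa\log(1/\epsilon)$ are known when the dimension is large enough~\cite{ny,dem,shamir}. Braverman et al.~\cite{bhsw} use Wishart matrices to show that nearly $d$ queries are needed when $\kappa$ is about $d^2$. Such arguments cannot go beyond $d+1$ exact queries, which determine the instance. Our interest is the range $\kappa\gg d^2$.

Woodworth and Srebro~\cite{ws} asked how memory affects the query complexity of convex optimization. Marsden et al.~\cite{mssv} showed that superlinear memory is needed for optimal query complexity, and stronger tradeoffs followed~\cite{cp,mns}. For feasibility problems with a separation oracle, Blanchard~\cite{blanchard} showed that small memory forces a polynomial dependence on the accuracy; see also~\cite{yb}. These results concern general convex functions or sets, and to our knowledge none applies to quadratic costs. We borrow two ideas from them. As in~\cite{mssv}, we cut time into periods and treat the memory at the start of a period as advice. As in~\cite{blanchard}, we nest several levels so that their costs multiply.

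For regression, the known memory lower bounds concern streams of data points~\cite{ssv,dks}. Sharan, Sidford and Valiant~\cite{ssv} conjectured that, in the streaming model, subquadratic memory forces a polynomial dependence on the condition number. Our result is a counterpart of that statement for inexact gradients. It does not settle their conjecture.

\subsection{Summary of Our Contributions}

\begin{enumerate}
\item For $\kappa\ge d^2$ polynomial in $d$ and $u\ge d^{-o(1)}$, every method needs $d^{2-o(1)}$ bits or $\kappa^{1/2-o(1)}$ queries (Theorem~\ref{thm:lower}). No assumption is made on the form of the method or on its computing time.
\item For $u\le1/4$, iterative pre-conditioning with $\widetilde O(d^2)$ bits makes the dependence on $\kappa$ logarithmic (Theorem~\ref{thm:pre}). This holds even if $\kappa\gg1/u$.
\item The exponent $1/2$ is sharp as $u\to0$, and is approached with $\widetilde O(d)$ bits (Theorem~\ref{thm:mom}). For polynomial $\kappa$ and $u=1/\ln d$, raising the memory from $\widetilde O(d)$ to $d^{2-\delta}$ bits therefore saves at most a polylogarithmic factor (Corollary~\ref{cor}).
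\item A weaker separation, still by any power of $d$, holds for polynomially small errors and for independent Gaussian errors (Theorem~\ref{thm:gauss}).
\end{enumerate}
The notations $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log(d\kappa/\epsilon)$.

\subsection*{Paper Outline}

Section~\ref{sec:results} gives the model, two algorithms and the main results. Section~\ref{sec:comp} relates them to existing methods, and Section~\ref{sec:ext} treats small and random errors. Section~\ref{sec:proof} proves the lower bound, and Section~\ref{sec:sum} concludes. Appendix~\ref{app} contains the remaining proofs.

\section{Model, Algorithms and Guarantees}\label{sec:results}

\subsection{Methods with Bounded Memory}

An \emph{$S$-bit method} has a state $\sigma(t)\in\{0,1\}^S$, initially zero, and a random seed $\omega$ that is independent of the instance. For $t=0,\dots,T-1$ it queries $x(t)$, receives $\tg(t)$, and updates its state:
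\[
x(t)=\varphi_t(\sigma(t),\omega),\qquad \sigma(t+1)=\psi_t(\sigma(t),\tg(t),\omega).
\]
Its output is $\varphi_T(\sigma(T),\omega)$. The maps $\varphi_t,\psi_t$ are arbitrary measurable functions, and may depend on $d,\kappa,u,\epsilon$. The seed, the clock and the workspace within an iteration are free.

A \emph{$u$-accurate oracle} is a rule that chooses a reply satisfying~\eqref{eq:noise}, as a function of the instance and of the queries made so far. A method \emph{attains accuracy $\epsilon$} if, for every instance and every $u$-accurate oracle, its output has accuracy $\epsilon$ with probability at least $1/2$.

\subsection{Steps for Each Iteration}

\paragraph{Algorithm 1: iterative pre-conditioning by regression.}
Let
\[
Z=6\kappa^{3/2}\epsilon^{-1/2},\qquad T=(d+1)\lceil4\log_2(Z+1)\rceil,\qquad \tau=1/(100\sqrt T).
\]
The server stores $\Sigma\in\R^{(d+1)\times(d+1)}$ and $C\in\R^{d\times(d+1)}$, initially $I$ and $0$.
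\begin{itemize}
\item \emph{Step 1:} Form $\widehat M=C\Sigma^{-1}=[\widehat H,\,-\widehat b]$. If $\widehat H$ is invertible, set $K=\widehat H^{-1}$ and $x=K\widehat b$. Otherwise choose any $x$ with
\begin{equation}\label{eq:null}
\norm{\widehat M(x,1)}\le(\tau/Z)\norm{(x,1)},
\end{equation}
for example by perturbing and rescaling a null vector of $\widehat M$.
\item \emph{Step 2:} Query $x$. If $\norm{(x,1)}>Z\norm{\tg}$, freeze the state and output $x$.
\item \emph{Step 3:} Round $(x,1)/\norm{\tg}$ and $\tg/\norm{\tg}$ to vectors $z$ and $y$ on a fixed dyadic grid, with errors of norm at most $\tau$. Add $zz^T$ to $\Sigma$ and $yz^T$ to $C$.
\end{itemize}
The pre-conditioner is thus fitted by recursive least squares. Its analysis uses the standard determinant potential of online regression~\cite{aw}.

\paragraph{Algorithm 2: momentum on many time scales.}
Let
\[
\alpha=\max\{144u,\,1/\ln\kappa\},\qquad\theta=\alpha/24,\qquad\eta=\alpha\theta^2/64,
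\]
and $a_i=2^{-i}$ for $0\le i\le\lceil(\log_2\kappa)/(2-\alpha)\rceil$. A \emph{run} starts with $v_i(-1)=0$ and repeats
\begin{equation}\label{eq:mom}
v_i(t)=\frac{v_i(t-1)+\tg(t)}{1+a_i},\qquad x(t+1)=x(t)-\eta\sum_ia_i^\alpha v_i(t)
\end{equation}
for $T_0=\lceil C_0\alpha^{-5}\kappa^{1/(2-\alpha)}\rceil$ iterations, where $C_0$ is a large absolute constant. The first run starts at $0$. Each run returns its iterate with the smallest $\norm{\tg}$, and the next run starts there. Several momentum buffers also appear in~\cite{aggmo}. The weights $a_i^\alpha$ follow Bode's design of a loop with constant phase margin~\cite{bode}, and the treatment of~\eqref{eq:noise} as a feedback perturbation follows~\cite{lrp}.

\subsection{Complexity Guarantees}

Our main result is the following lower bound.

\begin{theorem}\label{thm:lower}
Let $d$ exceed an absolute constant, and let $\kappa\ge d^2$ and $u\in(0,1)$. Define
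\[
\Delta=\exp\Big(20\sqrt{\ln\kappa\cdot\ln\big((\ln\kappa)/u\big)}\Big),
\]
and suppose that $\Delta\le d$. Then every method that has at most $d^2/\Delta$ bits and attains accuracy $1/2$ makes at least $\sqrt\kappa/\Delta$ queries.
\end{theorem}

The proof is given in Section~\ref{sec:proof}. If $\kappa$ is polynomial in $d$ and $u\ge d^{-o(1)}$, then $\Delta=d^{o(1)}$. For fixed $u$, the same is true whenever $\ln\kappa=o(\ln^2d/\ln\ln d)$, so the bound can be superpolynomial in $d$. The next two theorems show that neither exponent can be improved in general.

\begin{theorem}\label{thm:pre}
If $u\le1/4$, then Algorithm~1 attains accuracy $\epsilon$ with $O(d\log(\kappa/\epsilon))$ queries and $O(d^2\log(d\kappa/\epsilon))$ bits.
\end{theorem}

\begin{theorem}\label{thm:mom}
If $u\le1/300$ and $\kappa\ge e^2$, then Algorithm~2 attains accuracy $\epsilon$ with $O(\kappa^{1/2+48u}\log^5\kappa\,\log(\kappa/\epsilon))$ queries and $O(d\log\kappa\,\log(d\kappa/\epsilon))$ bits.
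\end{theorem}

For polynomial condition numbers, the upper and lower bounds meet.

\begin{corollary}\label{cor}
Fix $a>2$ and $\delta\in(0,1)$, and let $\kappa=d^a$ and $u=1/\ln d$. There is a constant $C_a$ such that the least number of queries with which an $S$-bit method attains accuracy $1/2$ is
\[
\widetilde\Theta(\sqrt\kappa)\ \text{ if }\ C_a\,d\ln^2d\le S\le d^{2-\delta},
\qquad
\widetilde\Theta(d)\ \text{ if }\ S\ge C_a\,d^2\ln d .
\]
The hidden powers of $\ln d$ depend on $a$ and $\delta$.
\end{corollary}

These three statements are proved in Appendix~\ref{app}.

\section{Comparisons with the Existing Methods}\label{sec:comp}

\subsection{Methods That Store Less Than a Matrix}

Suppose that each stored number has $d^{o(1)}$ bits. In the regime $\Delta=d^{o(1)}$, Theorem~\ref{thm:lower} applies to gradient descent, Nesterov's method, the heavy-ball method and conjugate gradients. It also applies to limited-memory BFGS with $d^{1-\delta}$ pairs, and to every learned pre-conditioner with $d^{2-\delta}$ parameters. None of these can guarantee $\kappa^{1/2-c}$ queries for a constant $c>0$, however it is tuned.

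\subsection{Methods That Store a Matrix}

BFGS and the method of~\cite{cgc} store $d^2$ numbers, so the lower bound does not restrict them. In~\cite{cgc}, the matrix $K(t)$ converges with a factor of at least $(\kappa-1)/(\kappa+1)$, and the resulting guarantee still depends polynomially on $\kappa$. Theorem~\ref{thm:pre} shows that the same order of storage permits a logarithmic dependence.

\subsection{Methods That Use Exact Gradients}

Some inexactness is needed for Theorem~\ref{thm:lower}. With exact gradients and polynomial $\kappa$, the server can read rounded entries of $H$ on demand and run the linear-space solver of~\cite{lny}. The number of queries is then a fixed power of $d$, up to logarithmic factors. Protocols in which the agents compute something other than gradients are also outside our model.

\section{Extension to Small and Random Errors}\label{sec:ext}

The errors used to prove Theorem~\ref{thm:lower} depend on past queries. A separation survives without this feature. The \emph{Gaussian oracle} returns $g(x)+u\norm{g(x)}\,\xi/\sqrt d$, with a fresh $\xi\sim N(0,I)$ at each query.

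\begin{theorem}\label{thm:gauss}
Fix $\delta\in(0,1)$ and $c,p>0$, and let $u=d^{-c}$. There is a constant $a$ such that the following holds for $\kappa=d^a$ and all large $d$. Every method with at most $d^{2-\delta}$ bits that reaches accuracy $1/2$ with probability at least $2/3$ on every instance makes more than $d^p$ queries. This is true both against $u$-accurate oracles and for the Gaussian oracle.
\end{theorem}

The proof is in Appendix~\ref{app:cor}. In the same setting, Algorithm~1 succeeds with $O(d\log d)$ queries, since $\norm\xi\le2\sqrt d$ at all of them with probability $1-o(1)$.

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:proof}

The hard instance has $L$ blocks of variables, with rapidly decreasing weights. The error in~\eqref{eq:noise} hides block $j+1$ unless the query nearly solves a linear system in block $j$. The matrix of that system is an inverse Wishart matrix, and we show that each new solution costs about the square root of its condition number. The server cannot store the system, so it pays this cost repeatedly. The costs of the blocks then multiply, as do their condition numbers.

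Let $\Wis_N(\nu)$ be the law of $XX^T$, where $X$ is an $N\times\nu$ standard Gaussian matrix and $\nu\ge N$. We write $\norm x_W^2=x^TWx$. Parts (i)--(iii) of the next fact are in~\cite[Ch.~3]{muirhead}, and part (iv) is in~\cite{ds}.

\begin{fact}\label{fact}
Let $W=XX^T\sim\Wis_N(\nu)$.
\begin{itemize}
\item[(i)] The density of $W$ is proportional to $(\det W)^{(\nu-N-1)/2}e^{-\tr W/2}$.
\item[(ii)] For a fixed $N\times r$ matrix $U$ with orthonormal columns, $1/\det(U^TW^{-1}U)$ is distributed as a product of independent variables $\chi^2_{\nu-N+1},\dots,\chi^2_{\nu-N+r}$.
\item[(iii)] If $\nu\ge N+2$, then $\E W^{-1}=I/(\nu-N-1)$.
\item[(iv)] With probability at least $1-2e^{-t^2/2}$, the singular values of $X$ lie between $\sqrt\nu-\sqrt N-t$ and $\sqrt\nu+\sqrt N+t$.
\end{itemize}
\end{fact}

A \emph{procedure} is a deterministic measurable rule, with unlimited memory, that adaptively asks for exact matrix-vector products. We need two lemmas on procedures, proved in Appendices~\ref{app:key} and~\ref{app:last}. The first is the main tool. Its failure probability is small enough for a union bound over all memory states.

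\begin{lemma}\label{lem:key}
Let $N\ge100$ be a multiple of $8$, and let $1\le r\le q\le n\le N/4$ be integers. Let $W\sim\Wis_N(N+n)$. Let $G$ be an independent matrix with $N$ rows, at least $N$ columns, and independent $N(0,1/N)$ entries. A procedure asks at most $q$ pairs $(v,v')$ and receives $(W^{-1}v,Gv')$. Let $Y$ be the span of the answers $W^{-1}v$, and $V$ the span of the vectors $v'$. Then the probability that there exist $\zeta_1,\dots,\zeta_r\in V$ with
\begin{equation}\label{eq:event}
\dist\big(\zeta_i,\spn\{\zeta_1,\dots,\zeta_{i-1}\}\big)=1,\qquad\dist(G\zeta_i,Y)\le\tfrac1{12}\qquad(1\le i\le r)
\end{equation}
is at most $N^{2qn}e^{-Nr/4}$.
\end{lemma}

The second lemma is a variant of the argument in~\cite{bhsw}.

\begin{lemma}\label{lem:last}
Let $W\sim\Wis_N(N+2)$, and let $e_1$ be the first coordinate vector. A procedure asks at most $N/400$ products $Wv$, and $V$ is the span of its queries. With probability at least $0.88$,
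\begin{equation}\label{eq:last}
\norm{Wp-e_1}^2_{W^{-1}}>\tfrac12\norm{e_1}^2_{W^{-1}}\qquad\text{for all }p\in V .
\end{equation}
\end{lemma}

We may work in any dimension $d'\le d$. To do so, add $\frac12\norm{x''}^2$ to the cost, where $x''$ collects the other coordinates, and report its gradient exactly. This preserves~\eqref{eq:class} and~\eqref{eq:noise}, and gives the method no information.

Steps I--IV prove the following statement, and Step V chooses its parameters.

\begin{proposition}\label{prop}
Let $d$ exceed an absolute constant, and let $\kappa\ge d^2$, $\ell=\ln\kappa$ and $u\in(0,1)$. Suppose that integers $L\ge2$ and $k\ge1$ satisfy
\begin{equation}\label{eq:hyp}
\kappa\ge d^2(k\ell^5/u)^{2(L-1)},\qquad d\le S\le\frac{d^2}{k^2\ell^{6L}} .
\end{equation}
Then every $S$-bit method that attains accuracy $1/2$ makes more than $dk^{L-1}/(1600L)$ queries.
\end{proposition}

\noindent\textbf{Step I: The instance.} Define
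\begin{gather*}
N=8\Big\lfloor\frac d{8L}\Big\rfloor,\qquad\Gamma=\lceil100L\ell\rceil,\qquad n=\Big\lfloor\frac N{32k\Gamma\ell}\Big\rfloor,\qquad\gamma=\frac u{12L},\\
r_j=\lceil32S/N\rceil\,\Gamma^{L-j},\qquad T_j=r_1k^{j-1}\qquad(1\le j\le L).
\end{gather*}
For large $d$, condition~\eqref{eq:hyp} gives $L\le\ell$, $\Gamma\le101\ell^2\le\ell^3$, $d\ge k^2\ell^{12}$ and $N\ge d/(2L)$. Since $r_L\le64S/N$,
\[
128k^2\Gamma\ell\,r_1/N\le2^{15}k^2\ell^{3L+3}S/d^2\le1 .
\]
It follows that
\begin{equation}\label{eq:par}
n\ge\frac N{64k\Gamma\ell}\ge2kr_1,\qquad\frac{n^2}N\ge\ell^2,\qquad r_L+1\le\frac N{800}.
\end{equation}

We work in $\R^{LN}$ and write $x=(x_1,\dots,x_L)$ with $x_j\in\R^N$. The tails of $x$ are denoted by $x_{\ge j}$ and $x_{>j}$. Draw the following matrices independently.
\begin{itemize}
\item For $j<L$, draw $W_j\sim\Wis_N(N+n)$. Set $D_j=9NW_j^{-1}$ and $\Lambda_j=144N^2/n^2$.
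\item For $j<L$, draw $G_j\in\R^{N\times(L-j)N}$ with independent $N(0,1/N)$ entries.
\item Draw $W_L\sim\Wis_N(N+2)$. Set $D_L=40NW_L$ and $\Lambda_L=360N^2$.
\end{itemize}
Let $\mathcal G$ be the event that $I\preceq D_j\preceq\Lambda_jI$ for all $j$, and $\norm{G_j}\le3\sqrt L$ for all $j<L$.

For $j<L$, Fact~\ref{fact}(iv) with $t=n/(5\sqrt N)$ places the spectrum of $W_j$ in $[n^2/(16N),9N]$, except with probability $2e^{-\ell^2/50}$. The same fact gives $\norm{G_j}\le3\sqrt L$ and $\norm{W_L}\le9N$, each except with probability $e^{-\Omega(N)}$. By Fact~\ref{fact}(iii) and Markov's inequality, $\tr W_L^{-1}\le40N$ with probability at least $39/40$. Hence $\Pr(\mathcal G)\ge0.97$ for large $d$.

Set
\begin{equation}\label{eq:w}
w_1=\frac1{2\Lambda_1},\qquad w_{j+1}=\frac{\gamma^2w_j}{48\Lambda_{j+1}} .
\end{equation}
Let $D$ be block diagonal with blocks $w_jD_j$, and let $b=(0,\dots,0,e_1)$. Define $E$ by $(Ex)_j=\gamma D_j^{-1}G_jx_{>j}$ for $j<L$ and $(Ex)_L=0$. The data are
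\[
A=D^{1/2}(I-E),\qquad B=D^{-1/2}b,
\]
with the rows divided among the agents in any way. Since $E^Tb=0$, we have $A^TB=b$.

On $\mathcal G$ we have $\norm E\le3\gamma L=u/4$ and $w_LI\preceq D\preceq I/2$. Thus $(w_L/2)I\preceq H\preceq I$. Moreover, $N/(n\gamma)=O(k\ell^4/u)$ by~\eqref{eq:par}, so for large $d$
\[
\frac2{w_L}=1440N^2\Big(\frac{6912N^2}{n^2\gamma^2}\Big)^{L-1}\le d^2(k\ell^5/u)^{2(L-1)}\le\kappa .
\]
Therefore~\eqref{eq:class} holds on $\mathcal G$.

Let $h(x)=D(I-E)x-b$. Then
\begin{equation}\label{eq:gh}
g(x)=(I-E)^Th(x),\qquad F(x)=\tfrac12\norm{h(x)}_{D^{-1}}^2,\qquad F^*=0 .
\end{equation}
Block $j$ of $h$ depends only on $x_{\ge j}$:
\begin{equation}\label{eq:h}
h_j(x_{\ge j})=w_j(D_jx_j-\gamma G_jx_{>j})\quad(j<L),\qquad h_L(x_L)=w_LD_Lx_L-e_1 .
\end{equation}
On $\mathcal G$, the map $h_j$ is $2w_j\Lambda_j$-Lipschitz.

\medskip
\noindent\textbf{Step II: The replies.} The oracle keeps $L$ lists of vectors. List $j$ is emptied before each query whose index $t$ is a multiple of $T_j$. The interval between two such times is a \emph{period} of list $j$. Let $U_j$ be the span of list $j$, and $P_j$ the orthogonal projection onto $U_j$.

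Let $Q=\lceil\kappa^2\rceil$. Given a query $x$, round each coordinate to the nearest multiple of $\norm x/Q$, and call the result $\bar x$. If $x=0$, let $\bar x=0$. Then repeat the following loop.
\begin{enumerate}
\item For all $j$, compute
\[
\widehat h_j=h_j(P_j\bar x_{\ge j}),\qquad\eta_j=2w_j\Lambda_j\dist(\bar x_{\ge j},U_j).
\]
\item If $\max_j\eta_j\le\gamma\norm{\widehat h}$, where $\widehat h=(\widehat h_1,\dots,\widehat h_L)$, reply $\widehat h$ and stop.
\item Otherwise, take the first index $j$ that maximizes $\eta_j$, and append $\bar x_{\ge j}$ to list $j$.
\end{enumerate}
Appending makes $\eta_j$ zero. Hence the loop ends, and each list gains at most one vector per query. On $\mathcal G$, at every pass through the loop,
\begin{equation}\label{eq:err}
\norm{\widehat h_j-h_j(\bar x_{\ge j})}\le\eta_j .
\end{equation}
By linearity, the loop uses the matrices of block $j$ only through their products with the vectors appended to list $j$.

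Fix an $S$-bit method with $T\le dk^{L-1}/(1600L)\le Nk^{L-1}/800$ queries. Its \emph{ideal run} is the run in which every reply is $\widehat h$, whether or not~\eqref{eq:noise} holds.

\medskip
\noindent\textbf{Step III: The lists stay short.} For $j\ge2$, say that list $j$ \emph{overflows} when it reaches $r_j$ vectors. List $1$ never has more than $T_1=r_1$ vectors. We show that, in the ideal run,
\begin{equation}\label{eq:over}
\Pr(\mathcal G\text{ holds and some list overflows})\le0.01 .
\end{equation}

Assume $\mathcal G$, and suppose that $\bar x_{>j}$ is appended to list $j+1$. Let $s>0$ be its distance from $U_{j+1}$ just before this. The rules of the loop give $\eta_j\le\eta_{j+1}$ and $\gamma\norm{\widehat h}<\eta_{j+1}$. By~\eqref{eq:err} and~\eqref{eq:w},
\[
\norm{h_j(\bar x_{\ge j})}\le\norm{\widehat h}+\eta_j\le\frac{2\eta_{j+1}}\gamma=\frac{4w_{j+1}\Lambda_{j+1}s}\gamma=\frac{\gamma w_js}{12}.
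\]
In view of~\eqref{eq:h}, the vector $\zeta=\bar x_{>j}/s$ therefore satisfies
\begin{equation}\label{eq:zeta}
\dist(\zeta,U_{j+1})=1,\qquad\dist\big(G_j\zeta,\spn\{W_j^{-1}\bar x_j\}\big)\le\tfrac1{12}.
\end{equation}

Now fix $j<L$ and a period of list $j+1$, starting at time $t_0$. Condition on the seed and on all matrices other than $W_j$ and $G_j$. We bound the probability that $\mathcal G$ holds and the first overflow of the run is in list $j+1$ during this period.

At time $t_0$, lists $1,\dots,j+1$ are empty, because $T_i$ divides $T_{j+1}$ for $i\le j+1$. If no overflow has occurred, each list $i\ge j+2$ has fewer than $r_i$ vectors. Each of them is a multiple of an integer vector with entries in $[-Q,Q]$. Call $(\sigma(t_0),U_{j+2},\dots,U_L)$ the \emph{configuration}. The subspaces must be counted, since the method could use them as extra memory. We have $2Q+1\le\kappa^3$ and $\sum_{i\ge j+2}r_i\le r_{j+1}/(\Gamma-1)$. So the configuration lies in a fixed set of size at most
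\begin{equation}\label{eq:count}
2^S\exp\Big(\frac{3\ell LNr_{j+1}}{\Gamma-1}\Big)\le\exp(Nr_{j+1}/16).
\end{equation}

For each member of this set, define a procedure as follows. It simulates the ideal run from time $t_0$ with that configuration. Whenever a tail of $\bar x$ is appended to list $j$ or list $j+1$, it asks the pair $(\bar x_j,\bar x_{>j})$ and receives $(W_j^{-1}\bar x_j,G_j\bar x_{>j})$. It stops at the end of the period, or after $q=2kr_j$ pairs. The answers suffice for the simulation, and $r_{j+1}\le q\le n\le N/4$ by~\eqref{eq:par}.

The period contains $k$ periods of list $j$. Up to the first overflow, at most $kr_j+r_{j+1}\le q$ pairs are therefore needed. On the event in question, the procedure for the true configuration follows the run through that overflow. By~\eqref{eq:zeta}, it obtains the event~\eqref{eq:event} with $r=r_{j+1}$.

Since $\ln N\le\ell/2$,
\[
2qn\ln N\le2k\Gamma\ell n\,r_{j+1}\le Nr_{j+1}/16 .
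\]
Lemma~\ref{lem:key} and a union bound over~\eqref{eq:count} bound the probability by
\[
\exp\Big(Nr_{j+1}\Big(\frac1{16}+\frac1{16}-\frac14\Big)\Big)=e^{-Nr_{j+1}/8}\le e^{-4S}.
\]
There are at most $LT\le\ell e^\ell$ choices of $j$ and of the period, and $S\ge\ell^{12}$. This proves~\eqref{eq:over}.

\medskip
\noindent\textbf{Step IV: The replies are valid and the output is inaccurate.} Condition on the seed and on all matrices other than $W_L$. Consider the procedure that simulates the whole ideal run. It multiplies by $W_L$ each vector appended to list $L$, and finally the last block of the output. It stops early if it would exceed $N/400$ products. If no list overflows, then by~\eqref{eq:par} it needs at most
\[
r_L(T/T_L+1)+1\le T/k^{L-1}+r_L+1\le N/400
\]
products. By Lemma~\ref{lem:last} and~\eqref{eq:over}, the following all hold with probability at least $0.84$: the event $\mathcal G$, the absence of overflow, and~\eqref{eq:last} for $W_L$. Assume that they do.

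Let $x$ be the output. The matrix $w_LD_L$ is a multiple of $W_L$, so~\eqref{eq:last} and~\eqref{eq:gh} give
\begin{equation}\label{eq:fail}
F(x)\ge\tfrac12\norm{h_L(x_L)}^2_{(w_LD_L)^{-1}}>\tfrac14\norm{e_1}^2_{(w_LD_L)^{-1}}=\tfrac12F(0).
\end{equation}

Next let $x$ be any query, with reply $\widehat h$. We have $P_L\bar x_L\in V$, and $W_L$ has condition number at most $360N^2$. So~\eqref{eq:last} gives $\norm{\widehat h}\ge\norm{\widehat h_L}\ge1/(27N)$. The stopping rule and~\eqref{eq:err} give
\[
\norm{\widehat h-h(\bar x)}\le\sqrt L\,\gamma\norm{\widehat h}\le\tfrac u{12}\norm{\widehat h}.
\]
The singular values of $D(I-E)$ lie in $[1/\kappa,1]$. Hence $\norm{\bar x}\le\kappa(\norm{h(\bar x)}+1)\le29N\kappa\norm{\widehat h}$. Using~\eqref{eq:hyp},
\[
\norm{h(\bar x)-h(x)}\le\norm{\bar x-x}\le\frac{\sqrt d}Q\norm{\bar x}\le\frac{29d^{3/2}}\kappa\norm{\widehat h}\le\tfrac u{12}\norm{\widehat h}.
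\]
Finally, $\norm{g(x)-h(x)}\le\frac u4\norm{h(x)}\le\frac{7u}{24}\norm{\widehat h}$ by~\eqref{eq:gh}. The three errors add up to $\norm{\widehat h-g(x)}\le\frac u2\norm{\widehat h}$. This implies $\norm{\widehat h}\le2\norm{g(x)}$, and hence~\eqref{eq:noise}.

Define the actual oracle to return $\widehat h$ when it satisfies~\eqref{eq:noise}, and $g(x)$ otherwise. This oracle is $u$-accurate. With probability at least $0.84$, the instance is valid, the actual run equals the ideal run, and the output fails by~\eqref{eq:fail}. So there is a valid instance on which the method fails with probability greater than $1/2$. This proves Proposition~\ref{prop}.

\medskip
\noindent\textbf{Step V: Choice of parameters.} First, whenever $\kappa\ge d^2$ and $d$ is large, every method that attains accuracy $1/2$ has
\begin{equation}\label{eq:base}
T\ge d/8000,
\end{equation}
regardless of its memory. Indeed, take $N=\lfloor d/19\rfloor$, $W\sim\Wis_N(N+2)$, $H=W/(9N)$ and $b=e_1$, with exact replies. As in Step I, this is a valid instance with probability at least $0.97$. If $T<d/8000$, then $T+1\le N/400$. Lemma~\ref{lem:last}, with the output counted as a query, shows that the method fails with probability at least $0.88$.

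We may therefore assume that $\sqrt\kappa/d>\Delta/8000$. Write $\Delta=e^{20\rho}$, so that $\rho^2=\ell\ln(\ell/u)$. Since $\Delta\le d$, we have $\ln\ell\le\rho\le\ell$. Choose
\[
L=1+\lceil\ell/\rho\rceil,\qquad k=\big\lfloor(\sqrt\kappa/d)^{1/(L-1)}\,u/\ell^5\big\rfloor,\qquad S=\lfloor d^2/\Delta\rfloor\ge d .
\]
Then $L-1\le2\ell/\rho$ and $L\le3\ell/\rho$, which give
\[
(2\ell^5/u)^{L-1}\le e^{12\rho},\qquad\ell^{6L}\le e^{18\rho}.
\]
The first inequality shows that $k\ge1$. Also $k\le e^{\rho/2}$, so~\eqref{eq:hyp} holds. Proposition~\ref{prop} now yields
\[
T>\frac{dk^{L-1}}{1600L}\ge\frac{\sqrt\kappa\,e^{-12\rho}}{1600L}\ge\frac{\sqrt\kappa}\Delta .
\]
This proves Theorem~\ref{thm:lower}.\qed

\section{Summary}\label{sec:sum}

For least squares with adversarial relative gradient errors of size $d^{-o(1)}$ and a polynomial condition number $\kappa\ge d^2$, a polynomial improvement over $\sqrt\kappa$ queries requires $d^{2-o(1)}$ bits. That much memory suffices for a logarithmic dependence on $\kappa$. In this model, the storage used by iterative pre-conditioning is unavoidable.

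The results are asymptotic, and their constants are large. We have not determined the exact exponent of $\kappa$ for a fixed error level, or the exact tradeoff for the Gaussian oracle. The range of condition numbers beyond $\exp(\ln^2d/\ln\ln d)$ also remains open.

\begin{thebibliography}{99}\small
\bibitem{polyak} B.~T. Polyak. \emph{Introduction to Optimization}. Optimization Software, 1987.
\bibitem{nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{cgc} K.~Chakrabarti, N.~Gupta, N.~Chopra. Iterative pre-conditioning for expediting the gradient-descent method: The distributed linear least-squares problem. arXiv:2008.02856, 2020.
\bibitem{ny} A.~Nemirovsky, D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{dem} M.~Derezi\'nski, E.~N. Epperly, R.~A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
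\bibitem{shamir} O.~Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.
\bibitem{bhsw} M.~Braverman, E.~Hazan, M.~Simchowitz, B.~Woodworth. The gradient complexity of linear regression. COLT, 2020.
\bibitem{ws} B.~Woodworth, N.~Srebro. Open problem: The oracle complexity of convex optimization with limited memory. COLT, 2019.
\bibitem{mssv} A.~Marsden, V.~Sharan, A.~Sidford, G.~Valiant. Efficient convex optimization requires superlinear memory. COLT, 2022.
\bibitem{cp} X.~Chen, B.~Peng. Memory-query tradeoffs for randomized convex optimization. arXiv:2306.12534, 2023.
\bibitem{mns} M.~Menart, A.~Nikolov, O.~Shamir. Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory. arXiv:2607.24827, 2026.
\bibitem{blanchard} M.~Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. FOCS, 2024.
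\bibitem{yb} J.~Yu, M.~Blanchard. Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320, 2026.
\bibitem{ssv} V.~Sharan, A.~Sidford, G.~Valiant. Memory-sample tradeoffs for linear regression with small error. STOC, 2019.
\bibitem{dks} Y.~Dagan, G.~Kur, O.~Shamir. Space lower bounds for linear prediction in the streaming model. arXiv:1902.03498, 2019.
\bibitem{aw} K.~Azoury, M.~Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. \emph{Machine Learning} 43, 2001.
\bibitem{aggmo} J.~Lucas, S.~Sun, R.~Zemel, R.~Grosse. Aggregated momentum: Stability through passive damping. ICLR, 2019.
\bibitem{bode} H.~W. Bode. \emph{Network Analysis and Feedback Amplifier Design}. Van Nostrand, 1945.
\bibitem{lrp} L.~Lessard, B.~Recht, A.~Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM J. Optim.} 26, 2016.
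\bibitem{lny} Y.~Liu, H.-A. Nguyen, J.~Yang. Numerical linear algebra in linear space. Preprint, 2025.
\bibitem{muirhead} R.~J. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
\bibitem{ds} K.~Davidson, S.~Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\end{thebibliography}

\appendix
\section{Other Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

We show that a procedure has little control over $Y$, and then treat $Y$ as a uniformly random subspace.

\medskip
\noindent\textbf{Step I: One query.} Let $W\sim\Wis_N(\nu)$ and $y=W^{-1}v$. After a rotation and a scaling, $v=e_1$. Write
\[
W=a\,e_1e_1^T+W',\qquad W'=JRJ^T,\qquad J=\begin{bmatrix}c^T\\I\end{bmatrix},
\]
where $R$ is the lower-right $(N-1)\times(N-1)$ block of $W$, $c\in\R^{N-1}$ and $a>0$. Then $y=(1,-c)/a$, so observing $y$ is the same as observing $(a,c)$.

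The map $(a,c,R)\mapsto W$ has Jacobian $\det R$, and $\det W=a\det R$. By Fact~\ref{fact}(i), the density of $(a,c,R)$ is proportional to
\[
a^{(\nu-N-1)/2}e^{-a/2}\,(\det R)^{(\nu-N+1)/2}\exp\big(-\tfrac12\tr(R\,J^TJ)\big).
\]
Given $(a,c)$, the matrix $(J^TJ)^{1/2}R(J^TJ)^{1/2}$ thus has law $\Wis_{N-1}(\nu+1)$. The range of $J$ is $y^\perp$. Hence, given $y$, the operator $W'$ on $y^\perp$ has law $\Wis_{N-1}(\nu+1)$.

Integrating out $a$ and $R$, the density of $c$ is proportional to $(1+\norm c^2)^{-(\nu+1)/2}$. In the same coordinates, the uniform measure on the hemisphere has density proportional to $(1+\norm c^2)^{-N/2}$. So $\vartheta=y/\norm y$ has density proportional to $\langle v,\vartheta\rangle_+^{p}$ with respect to the uniform probability on the sphere, where $p=\nu-N+1$. For $p\ge2$, Jensen's inequality shows that the normalizing constant is at least $\frac12N^{-p/2}$. The density is therefore at most $2N^{p/2}$.

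Consider a later query $v_1$. Subtracting a multiple of $v$ changes its answer by a known multiple of $y$, so assume that $v_1\perp y$. The answer $y_1$ satisfies $\langle v,y_1\rangle=\langle y,v_1\rangle=0$, and hence $v_1=W'y_1$. The projection of $y_1$ onto $y^\perp$ is thus $(W'|_{y^\perp})^{-1}v_1$. Together with $\langle v,y_1\rangle=0$, this determines $y_1$. So later queries are equivalent to queries to the inverse of $W'$ on $y^\perp$, and the argument can be iterated. Each iteration raises $p$ by $2$.

\medskip
\noindent\textbf{Step II: Change of measure.} Enlarging $Y$ and $V$ preserves~\eqref{eq:event}, and a linearly dependent query has a known answer. We may thus assume that there are exactly $q$ pairs, and that the vectors $v$ and the vectors $v'$ are each linearly independent. Let $\vartheta_1,\dots,\vartheta_q$ and $O=[o_1,\dots,o_q]$ be the Gram--Schmidt bases of $Y$ and $V$.

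Given the first $i-1$ answers, $\vartheta_i$ and $Go_i$ are independent, and $Go_i\sim N(0,I/N)$. Apply Step I with $p=n+2i-1\le3n$. The density of $\vartheta_i$ is at most $2N^{3n/2}$ with respect to the uniform law on the unit vectors orthogonal to $\vartheta_1,\dots,\vartheta_{i-1}$.

Call \emph{reference law} the law under which $Y$ is a uniformly random $q$-dimensional subspace and $GO$ is an independent matrix with $N(0,1/N)$ entries. Every event determined by $(Y,GO)$ has probability at most $(2N^{3n/2})^q$ times its reference probability.

\medskip
\noindent\textbf{Step III: The reference probability.} Let $\Omega=(GO)^TP(GO)$, where $P$ projects onto $Y^\perp$. Under the reference law, $N\Omega\sim\Wis_q(N-q)$.

Suppose that~\eqref{eq:event} holds, and write $[\zeta_1,\dots,\zeta_r]=O\Xi$. Then $\det(\Xi^T\Xi)=1$, and Hadamard's inequality gives $\det(\Xi^T\Omega\,\Xi)\le144^{-r}$. By Cauchy interlacing, the $r$ largest eigenvalues of $\Omega^{-1}$ have product at least $144^r$. Let $U$ be a matrix of corresponding orthonormal eigenvectors.

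By the usual volume argument, the $q\times r$ matrices with orthonormal columns have a $\frac12$-net in operator norm of size at most $5^{qr}$. Take $U_0$ in this net with $\norm{U-U_0}\le\frac12$. All singular values of $U^TU_0$ are at least $\frac12$. Also $\Omega^{-1}\succeq U(U^T\Omega^{-1}U)U^T$. Hence
\begin{equation}\label{eq:net}
\det(U_0^T\Omega^{-1}U_0)\ge36^r .
\end{equation}
For fixed $U_0$, Fact~\ref{fact}(ii) shows that the left side is a product of $r$ independent variables $N/\chi^2_\mu$, each with $\mu>N-2q\ge N/2$. For $s=N/8$,
\[
\E(N/\chi_\mu^2)^s=\frac{N^s}{(\mu-2)(\mu-4)\cdots(\mu-2s)}\le4^s .
\]
By Markov's inequality, \eqref{eq:net} has reference probability at most $9^{-rs}\le e^{-Nr/4}$. The probability of~\eqref{eq:event} is therefore at most
\[
(2N^{3n/2})^q\,5^{qr}e^{-Nr/4}\le(10N^{3/2})^{qn}e^{-Nr/4}\le N^{2qn}e^{-Nr/4},
\]
as claimed.\qed

\subsection{Proof of Lemma~\ref{lem:last}}\label{app:last}

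For a fixed vector $c$, let $\beta=\max_{p\in V}(2c^Tp-p^TWp)$. We claim that after $q$ queries
\[
\E\beta\le\norm c^2\sum_{i=0}^{q-1}\frac1{N-i}.
\]
Rotate so that the first query is along $e_1$. Decomposing the rows of $X$ along its first row gives
\[
W=\begin{bmatrix}a&\sqrt a\,\xi^T\\\sqrt a\,\xi&\xi\xi^T+W'\end{bmatrix},
\]
with independent $a\sim\chi^2_{N+2}$, $\xi\sim N(0,I_{N-1})$ and $W'\sim\Wis_{N-1}(N+1)$. The first answer reveals $(a,\xi)$, and later queries amount to queries to $W'$.

Write $c=(c_1,c_2)$ and maximize over the first coordinate of $p$. This gives $\beta=c_1^2/a+\beta'$, where $\beta'$ is the same quantity for $W'$ and $c'=c_2-c_1\xi/\sqrt a$. Since $\E(1/a)=1/N$,
\[
\E\norm{c'}^2=\norm{c_2}^2+c_1^2(N-1)/N\le\norm c^2 .
\]
The claim follows by induction on $q$.

For $c=e_1$ and $q\le N/400$ we get $\E\beta\le1/200$, so $\Pr(\beta\ge1/20)\le0.1$. By Fact~\ref{fact}(ii), $\beta^*=\norm{e_1}^2_{W^{-1}}$ is distributed as $1/\chi_3^2$, so $\Pr(\beta^*<1/10)<0.02$. Outside these two events, the left side of~\eqref{eq:last} is at least $\beta^*-\beta>\beta^*/2$.\qed

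\subsection{Proof of Theorem~\ref{thm:pre}}

By~\eqref{eq:class}, $F(x)-F^*\le\frac\kappa2\norm{g(x)}^2$ and $F(0)-F^*\ge\frac12$. Thus $x$ has accuracy $\epsilon$ whenever
\begin{equation}\label{eq:goal}
\norm{g(x)}\le\sqrt{\epsilon/\kappa}.
\end{equation}
If the algorithm stops at $x$, then $\norm{g(x)}\le\frac43\norm{\tg}\le\frac4{3Z}(1+\norm x)$. Since $\norm x\le\kappa(1+\norm{g(x)})$, this gives $\norm{g(x)}\le4\kappa/Z$, and~\eqref{eq:goal} holds.

Suppose that the algorithm completes $T$ iterations without stopping. The matrix $\widehat M_t$ is the minimizer in
\[
J_t=\min_{M'}\Big(\norm{M'}_F^2+\sum_{i<t}\norm{M'z_i-y_i}^2\Big).
\]
Completing the square gives
\[
J_{t+1}-J_t=\frac{\norm{\widehat M_tz_t-y_t}^2}{1+z_t^T\Sigma_t^{-1}z_t}=\norm{\widehat M_tz_t-y_t}^2\,\frac{\det\Sigma_t}{\det\Sigma_{t+1}}.
\]
Taking $M'=0$ shows that $\norm{\widehat M_t}\le2\sqrt T$. By~\eqref{eq:null} and the failure of the stopping test, $\norm{\widehat M_tz_t}\le\tau+2\tau\sqrt T\le0.03$. Since $\norm{y_t}\ge0.99$, we have $\norm{\widehat M_tz_t-y_t}^2\ge0.9$.

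The true matrix $M=[H,-b]$ has $\norm M\le\sqrt2$ and $\norm M_F^2\le d+1\le T/12$. It satisfies
\[
\norm{Mz_t-y_t}\le\frac u{1-u}+(\sqrt2+1)\tau\le0.36 .
\]
So $J_T\le0.22T$, and the ratios $\det\Sigma_t/\det\Sigma_{t+1}$ have average at most $1/2$. By the AM--GM inequality, $\det\Sigma_T\ge2^T$.

Let $R=T/(d+1)$. Since $\norm{z_t}\le Z+1$, the trace of $\Sigma_T$ gives $\det\Sigma_T\le(1+R(Z+1)^2)^{d+1}$. Hence $2^R\le1+R(Z+1)^2$. This is false, because $2^{R/2}\ge(Z+1)^2$ and $2^{R/2}>R+1$.

Finally, the entries of $\Sigma$ and $C$ are dyadic numbers whose numerators and denominators are polynomial in $d\kappa/\epsilon$. This gives the memory bound.\qed

\subsection{Proof of Theorem~\ref{thm:mom}}

Note that $\alpha\le1/2$. Let $\sigma=\min_ia_i$, so that $\sigma^{2-\alpha}\le1/\kappa$ and $1/\sigma\le2\kappa^{1/(2-\alpha)}$. For complex $z$ with $|z|<1$, set
\[
s=1-z,\qquad\Phi=\sum_i\frac{a_i^\alpha}{s+a_i},\qquad\Psi=\frac{\eta z\Phi}s .
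\]

\noindent\textbf{Step I: Two frequency bounds.} We show that, for all $\lambda\in[1/\kappa,1]$,
\begin{equation}\label{eq:freq}
|1+\lambda\Psi|\ge\tfrac\theta3\max\{1,\lambda|\Psi|\},\qquad|s|\,|1+\lambda\Psi|\ge\tfrac\theta3\max\{|s|,\eta\sigma/8\}.
\end{equation}
Since $\operatorname{Re}s>0$, we have $|s+a_i|\ge\max\{|s|,a_i\}$. Also $\sum_ia_i^\alpha\le2/\alpha$. If $|s|>\theta/4$, then $|\Psi|\le2\eta/(\alpha|s|^2)\le1/2$, and the first bound holds.

If $|s|\le\theta/4$, let $a$ be the smallest $a_i$ that is at least $|s|$. Every term of $\Phi$ has positive real part, and the term of $a$ gives $\operatorname{Re}\Phi\ge a^{\alpha-1}/4$. Summing geometric series over $a_i\ge a$ and over $a_i<a$ gives $|\Phi|\le6a^{\alpha-1}/\alpha$. Hence $|\arg\Phi|\le\pi/2-\theta$. Since $|\arg s|\le\pi/2$ and $|\arg z|\le\theta/2$, we get $|\arg\Psi|\le\pi-\theta/2$. The first bound follows, because $\sin(\theta/2)\ge\theta/3$.

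If $|s|\le\min\{\sigma,\theta/4\}$, then $a=\sigma$ and $\lambda|s\Psi|\ge\eta\sigma^{\alpha-1}/(8\kappa)\ge\eta\sigma/8$. Otherwise $|s|\ge\eta\sigma/8$. In both cases the second bound follows from the first.

\medskip
\noindent\textbf{Step II: One run.} Write $g_t=g(x(t))$ and $e_t=\tg(t)-g_t$. As formal power series, \eqref{eq:mom} gives
\[
\sum_tg_tz^t=(I+\Psi H)^{-1}\Big(\frac{g_0}s-\Psi H\sum_te_tz^t\Big).
\]
Diagonalize $H$ and truncate the errors at time $T_0$, which does not affect the earlier gradients. Parseval's identity and~\eqref{eq:freq} give
\begin{equation}\label{eq:gain}
\Big(\sum_{t<T_0}\norm{g_t}^2\Big)^{1/2}\le O\big((\theta^2\eta\sigma)^{-1/2}\big)\norm{g_0}+\frac3\theta\Big(\sum_{t<T_0}\norm{e_t}^2\Big)^{1/2}.
\end{equation}
We have $\norm{e_t}\le u\norm{g_t}$ and $3u/\theta\le1/2$. Therefore $\sum_{t<T_0}\norm{g_t}^2=O(\alpha^{-5}/\sigma)\norm{g_0}^2$. For large $C_0$, some $t<T_0$ has $\norm{g_t}\le\norm{g_0}/4$. The returned iterate then has gradient norm at most $\norm{g_0}/3$.

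After $O(\log(\kappa/\epsilon))$ runs, \eqref{eq:goal} holds. The query bound follows from $1/(2-\alpha)\le1/2+\alpha/3$.

\medskip
\noindent\textbf{Step III: Finite precision.} Round every stored quantity to within $\tau$. Let $x^\circ(t)$ be the iterate that the unrounded recursion produces from the same replies. Then $\norm{x(t)-x^\circ(t)}\le\tau'$, where $\tau'=\tau\cdot\mathrm{poly}(\kappa)$.

Apply~\eqref{eq:gain} to $x^\circ(t)$, now with $\norm{e_t}\le u\norm{g_t}+2\tau'$. The returned iterate has gradient norm at most $\norm{g_0}/3+O(\tau'/\theta)$. So $\tau=1/\mathrm{poly}(\kappa/\epsilon)$ suffices. By~\eqref{eq:gain}, all stored quantities are polynomially bounded. The algorithm stores $O(\log\kappa)$ vectors, which gives the memory bound.\qed

\subsection{Proofs of Corollary~\ref{cor} and Theorem~\ref{thm:gauss}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor}]
The upper bounds are Theorems~\ref{thm:pre} and~\ref{thm:mom}, since $\kappa^{48u}=e^{48a}$. The lower bound of order $d$ is~\eqref{eq:base}. For the other lower bound, take
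\[
L=1+\lceil2a/\delta\rceil,\qquad k=\big\lfloor(\sqrt\kappa/d)^{1/(L-1)}u/\ell^5\big\rfloor .
\]
For large $d$ we have $1\le k\le d^{\delta/4}$, so~\eqref{eq:hyp} holds with $S=\lfloor d^{2-\delta}\rfloor$. Proposition~\ref{prop} gives $T>\sqrt\kappa\,(u/(2\ell^5))^{L-1}/(1600L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Let
\[
u'=d^{-c-p-1},\quad L=1+\lceil8p/\delta\rceil,\quad k=\lfloor d^{\delta/4}\rfloor,\quad a=2+2(L-1)(c+p+2).
\]
For large $d$, condition~\eqref{eq:hyp} holds with $S=\lfloor d^{2-\delta}\rfloor$ and with $u'$ in place of $u$. So more than $d^p$ queries are needed against $u'$-accurate oracles, and hence against $u$-accurate ones.

Suppose that a method succeeds with probability $2/3$ for the Gaussian oracle, using at most $d^p$ queries. Given a $u'$-accurate reply $\tg$, pass $\tg+u\norm{\tg}\xi/\sqrt d$ to this method, with a fresh $\xi$ taken from the seed. This needs no extra memory.

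Condition on the past. If $g=0$, the simulated reply and the Gaussian reply are both zero. Otherwise, let $r=\norm{\tg}^2/\norm g^2=1+O(u')$. The Kullback--Leibler divergence between the two replies is
\[
\frac d2(r-1-\ln r)+\frac{d\norm{\tg-g}^2}{2u^2\norm g^2}=O\big(d\,(u'/u)^2\big).
\]
By Pinsker's inequality, they can be coupled to agree except with probability $O(d^{-p-1/2})$. The simulation thus succeeds with probability $2/3-O(d^{-1/2})\ge1/2$ against every $u'$-accurate oracle. This contradicts the first paragraph.
\end{proof}

\end{document}
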